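\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lw}{\mathscr{L}_w^2}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\longrightarrow}}

\makeatletter
\def\blfootnote{\xdef\@thefnmark{}\@footnotetext}
\makeatother

\title{Triangular array or single sample?\\[2pt]
\large A short proof of the limit null distribution of a Stein-type Weibull test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\blfootnote{{\em MSC 2020 subject classifications.} Primary 62G10; Secondary 62E20, 60B12}
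\blfootnote{{\em Key words and phrases.} Weibull distribution; goodness-of-fit; maximal coupling; central limit theorem in Hilbert spaces}

\begin{abstract}
Ebner, Fischer, Henze and Mayer found the limit null distribution of their goodness-of-fit statistic for the Weibull family along triangular arrays with converging parameters. We give a short proof of this theorem. A coupling replaces the array by a single i.i.d.\ sample, after which one Taylor expansion and the classical central limit theorem suffice. There is no Lindeberg condition, convergence of covariances or tightness criterion to verify, and less is required of the weight function. We also give direct proofs of the underlying characterization, of the expansions of the estimators, and of the limit under contiguous alternatives.
\end{abstract}

\section{Introduction}\label{sec:intro}

Since the work of Weibull \cite{W51}, the distributions with density
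\[
f(x,\theta)=\frac{k}{\lambda^k}\,x^{k-1}\exp\big(-(x/\lambda)^k\big),\qquad x>0,\quad \theta=(\lambda,k)\in(0,\infty)^2,
\]
have been a standard model for lifetimes and for the strength of materials. Before relying on this model, one wants to test the hypothesis $H_0$ that independent and identically distributed (i.i.d.)\ positive observations $X_1,\dots,X_n$ have density $f(\cdot,\theta)$ for some unknown $\theta$. Tests that use the Laplace transform are studied in \cite{K14}, and tests that use Stein's method in \cite{BAV21}. Ebner, Fischer, Henze and Mayer \cite{EFHM} combine the two tools. To describe their proposal, put
\begin{equation}\label{eq:h}
s(x,\theta)=k\Big(\frac{x}{\lambda}\Big)^k-k+1,\qquad
h(x,\theta)(t)=s(x,\theta)\,\frac{1-\e^{-tx}}{x}-t\e^{-tx},\quad t\ge0 .
\end{equation}
Their starting point is the following characterization \cite[Theorem~1]{EFHM}, which we prove in Appendix~\ref{app:char}.

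\begin{Theorem}\label{thm:char}
A positive random variable $X$ with $\E|s(X,\theta)|<\infty$ has density $f(\cdot,\theta)$ if and only if $\E[h(X,\theta)(t)]=0$ for all $t>0$.
\end{Theorem}

Given an estimator $\widehat\theta_n=(\widehat\lambda_n,\widehat k_n)$, the test of \cite{EFHM} rejects $H_0$ when
\begin{equation}\label{eq:Tn}
T_n=\int_0^\infty V_n(t)^2w(t)\dd t,\qquad\text{where}\quad V_n=\frac1{\sqrt n}\sum_{j=1}^n h(X_j,\widehat\theta_n),
\end{equation}
is large. Of the measurable weight function $w:[0,\infty)\to(0,\infty)$ we ask only that
\begin{equation}\label{eq:w}
\kappa=\Big(\int_0^\infty t^2w(t)\dd t\Big)^{1/2}<\infty ,
\end{equation}
whereas \cite{EFHM} assumes that $(1+t^4)w(t)$ is integrable.

The main result of \cite{EFHM}, Theorem~5 there, is the limit law of $T_n$ when the true parameter depends on $n$ and converges at an arbitrary rate. This is the form that the parametric bootstrap requires. The original proof removes the estimators one occurrence at a time, by way of four intermediate processes and three further error terms. It then establishes convergence of the covariances, applies the Lindeberg--Feller theorem to projections, and concludes with a result of Chen and White \cite{CW98} on Hilbert-space valued arrays. Recent treatments of related one-parameter problems, for the Zeta law \cite{EH26} and the Pareto law \cite{BEK26}, have a shorter linearization. They still verify the covariance, trace and Lindeberg conditions of a central limit theorem for such arrays. For general kernel Stein discrepancies, Huang and Niu \cite{HN25} obtain bootstrap limits from projections, finite-dimensional approximation and stable convergence.

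Our proof needs no central limit theorem for arrays. We build the $n$th row from one fixed sample by redrawing a vanishing fraction of its entries, and a variance computation shows that centered sums do not notice the change. In addition, $\theta$ enters \eqref{eq:h} only through the scalar $s$, whose coefficient lies between $0$ and $t$. One polynomial bound therefore controls the whole effect of estimation.

The tools are classical. Comparing normalized sums through a mean square coupling of their summands is the idea of Mallows \cite{M72} and of Bickel and Freedman \cite[Section~8]{BF81}, who used it for the bootstrap, and Lemma~\ref{lem} below is a version of their argument. The coupling we choose is the usual maximal one, see \cite{L92}, and Taylor expansion in the parameter is common to \cite{EFHM,EH26} and many other papers. What we add is the observation that these tools reduce the proof to the three short steps of Appendix~\ref{app:main}.

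Section~\ref{sec:AT} states the results, Section~\ref{sec:CO} comments on the method, and Appendix~\ref{sec:P} contains the proofs. We write $\toD$ and $\toP$ for convergence in distribution and in probability, $|\cdot|$ for the Euclidean norm, and $\partial_1,\partial_2$ for the derivatives with respect to $\lambda$ and $k$. For random elements of a Hilbert space, $\oP$ and $\OP$ refer to the norm.

\section{Asymptotic Theory}\label{sec:AT}

Let $\theta_n=(\lambda_n,k_n)\to\theta_0=(\lambda_0,k_0)$ in $(0,\infty)^2$. For each $n$, let $X_{n,1},\dots,X_{n,n}$ be i.i.d.\ with density $f_n=f(\cdot,\theta_n)$, and let $X$ have density $f_0=f(\cdot,\theta_0)$. From now on $\widehat\theta_n$ is a measurable function of the $n$th row, and $V_n$ and $T_n$ are computed from that row. We consider estimators for which there is a measurable function $\psi=(\psi_1,\psi_2)$ such that
\begin{gather}
\sqrt n\,(\widehat\theta_n-\theta_n)=\frac1{\sqrt n}\sum_{j=1}^n\psi(X_{n,j},\theta_n)+\oP(1),\tag{A1}\label{A1}\\
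\E\,\psi(X_{n,1},\theta_n)=0,\qquad \E|\psi(X_{n,1},\theta_n)|^2\to\E|\psi(X,\theta_0)|^2<\infty,\tag{A2}\label{A2}\\
\psi(X,\theta_n)\toP\psi(X,\theta_0).\tag{A3}\label{A3}
\end{gather}
Conditions \eqref{A1} and \eqref{A2} come from \cite{EFHM}. Condition \eqref{A3} is not listed there, but continuity of this kind is used when the covariances are passed to the limit. Remark~\ref{rem} shows that it costs no generality.

\subsection{Estimation of $\lambda_n$ and $k_n$}

Two estimators are proposed in \cite{EFHM}. The maximum likelihood estimator solves
\[
\frac1{\widehat k_n}=\frac{\sum_j X_{n,j}^{\widehat k_n}\log X_{n,j}}{\sum_j X_{n,j}^{\widehat k_n}}-\frac1n\sum_{j}\log X_{n,j},
\qquad
\widehat\lambda_n^{\,\widehat k_n}=\frac1n\sum_{j} X_{n,j}^{\widehat k_n}.
\]
If $S_n^2$ is the sample variance of the $\log X_{n,j}$ and $\gamma$ is Euler's constant, the moment estimator is given by
\[
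\widehat k_n=\frac{\pi}{\sqrt6\,S_n},\qquad
\log\widehat\lambda_n=\frac1n\sum_{j}\log X_{n,j}+\frac{\gamma}{\widehat k_n}.
\]
The next result corresponds to Theorems~3 and~4 of \cite{EFHM}, whose proofs are only indicated there. To keep this note self-contained, we prove it in Appendix~\ref{app:est}.

\begin{Theorem}\label{thm:est}
Both estimators satisfy \eqref{A1}--\eqref{A3} with $\psi(x,\theta)=\big(\lambda\varphi_1(y)/k,\;k\varphi_2(y)\big)$, where $y=(x/\lambda)^k$ and, with $z=\log y+\gamma$,
\begin{align*}
\varphi_2(y)&=\frac6{\pi^2}(y+z-yz), & \varphi_1(y)&=y-1+(1-\gamma)\varphi_2(y) &&\text{(maximum likelihood)},\\
\varphi_2(y)&=\frac12-\frac{3z^2}{\pi^2}, & \varphi_1(y)&=z-\gamma\varphi_2(y) &&\text{(moments)}.
\end{align*}
\end{Theorem}

\subsection{Limit distribution under $H_0$}

Let $\Lw$ be the separable Hilbert space $L^2([0,\infty),w(t){\rm d}t)$, so that $T_n=\|V_n\|^2$. By \eqref{eq:w} and dominated convergence, $h$, $\partial_1h$ and $\partial_2h$ are continuous $\Lw$-valued functions of $(x,\theta)$. Put $d_i=\E\,\partial_ih(X,\theta_0)$, that is,
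\begin{align*}
d_1(t)&=-\frac{k_0^2}{\lambda_0^{k_0+1}}\,\E\big[X^{k_0-1}(1-\e^{-tX})\big],\\
d_2(t)&=\E\bigg[\bigg(\Big(\frac X{\lambda_0}\Big)^{k_0}\Big(1+k_0\log\frac X{\lambda_0}\Big)-1\bigg)\frac{1-\e^{-tX}}X\bigg],
\end{align*}
and define
\[
\eta(x)=h(x,\theta_0)+\psi_1(x,\theta_0)\,d_1+\psi_2(x,\theta_0)\,d_2,\qquad W=\eta(X).
\]
This $W$ is the random function of the same name in \cite[Theorem~5]{EFHM}. The main theorem, proved in Appendix~\ref{app:main}, reads as follows.

\begin{Theorem}\label{thm:main}
Let $\widehat\theta_n$ be the maximum likelihood estimator, the moment estimator, or any other estimator satisfying \eqref{A1}--\eqref{A3}. Then $V_n\toD\mathcal W$ in $\Lw$, and hence
\[
T_n\toD\|\mathcal W\|^2,
\]
where $\mathcal W$ is the centered Gaussian element of $\Lw$ whose covariance operator is
\begin{equation}\label{eq:cov}
(\Sigma g)(u)=\int_0^\infty\E[W(t)W(u)]\,g(t)\,w(t)\dd t,\qquad g\in\Lw .
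\end{equation}
\end{Theorem}

\begin{Remark}\label{rem}
The assumptions \eqref{A1} and \eqref{A2} can be read in two ways.
\begin{itemize}
\item[(a)] If an estimator and a function $\psi$ satisfy them along every sequence $\theta_n\to\theta_0$, then \eqref{A3} follows. In this reading, Theorem~\ref{thm:main} needs only \eqref{A1} and \eqref{A2}.
\item[(b)] If they are imposed along a single sequence, they do not determine $\psi(\cdot,\theta_0)$, and without \eqref{A3} the stated limit of $T_n$ can be wrong.
\end{itemize}
Both claims are proved in Appendix~\ref{app:rem}. Neither is used in the proof of Theorem~\ref{thm:main}.
\end{Remark}

\subsection{Behavior under contiguous alternatives}

The coupling does not require the rows to be Weibull. It therefore also yields \cite[Theorem~7]{EFHM}, without Le Cam's third lemma; see Appendix~\ref{app:cont}.

\begin{Theorem}\label{thm:cont}
Suppose that the estimator satisfies \eqref{A1} and \eqref{A2} for the constant sequence $\theta_n=\theta_0$, and let $c$ be a bounded measurable function with $\E\,c(X)=0$. If, for large $n$, the $n$th row is instead i.i.d.\ with density $f_n=(1+c/\sqrt n)f_0$, then $T_n\toD\|\mathcal W+\zeta\|^2$, where $\zeta=\E[c(X)W]$.
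\end{Theorem}

\section{Conclusions and outlook}\label{sec:CO}

On a suitable probability space, $V_n$ is asymptotically a normalized partial sum of one i.i.d.\ sequence, however slowly $\theta_n$ converges. Apart from the conditions on the estimator, the argument uses three facts: the densities converge pointwise, the summand $h$ is centered under the model, and $h$ and its first two derivatives in $\theta$ have a common bound with locally bounded fourth moments. Other weighted $L^2$-statistics with these properties can be treated in the same way. We obtain no rate of convergence. A rate would require quantitative forms of \eqref{A1}--\eqref{A3}, and it would be useful for assessing the level error of the bootstrap test.

\appendix
\section{Proofs}\label{sec:P}

We use two textbook facts about i.i.d.\ centered elements $\xi_1,\xi_2,\dots$ of a separable Hilbert space with $\E\|\xi_1\|^2<\infty$. First, since mixed terms vanish,
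\begin{equation}\label{eq:iso}
\E\Big\|\frac1{\sqrt n}\sum_{j=1}^n\xi_j\Big\|^2=\E\|\xi_1\|^2 .
\end{equation}
Second, by the central limit theorem, $n^{-1/2}\sum_{j\le n}\xi_j$ converges in distribution to the centered Gaussian element with covariance operator $g\mapsto\E[\langle\xi_1,g\rangle\xi_1]$; see \cite[Chapter~17]{H24}.

\subsection{Proof of Theorem \ref{thm:char}}\label{app:char}

We suppress $\theta$. Since $f'(x)=-s(x)f(x)/x$, we have
\[
h(x)(t)\,f(x)=-\frac{\rm d}{{\rm d}x}\big[(1-\e^{-tx})f(x)\big].
\]
The bracket lies between $0$ and $txf(x)$, so it vanishes at $0$ and at $\infty$. Hence $\E[h(X)(t)]=0$ if $X$ has density $f$. Only this direction is needed for Theorem~\ref{thm:main}.

For the converse consider, as in \cite{BE21}, the function $q(u)=\E[s(X)X^{-1}\mathbf 1\{X>u\}]$, $u>0$. Then $\int_0^\infty|q|\le\E|s(X)|<\infty$, and Fubini's theorem and the hypothesis give
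\[
\int_0^\infty\e^{-tu}q(u)\dd u=\E\Big[s(X)\frac{1-\e^{-tX}}{tX}\Big]=\E\,\e^{-tX},\qquad t>0 .
\]
Finite signed measures on $(0,\infty)$ with equal Laplace transforms coincide, so $X$ has density $q$. The definition of $q$ now reads $q(u)=\int_u^\infty s(x)x^{-1}q(x)\dd x$. Thus $q$ is continuous, hence differentiable, and $q'(u)=-s(u)q(u)/u$. It follows that $(q/f)'=0$, and $q=f$ because both are densities. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

We use the familiar equivariance of the two estimators, see \cite{TBA69,MM23} for maximum likelihood. The variables $Y_j=(X_{n,j}/\lambda_n)^{k_n}$ are i.i.d.\ standard exponential. If $(\widetilde\lambda,\widetilde k)$ is the estimate computed from them, the defining equations show that
\[
\widehat k_n=k_n\widetilde k,\qquad\widehat\lambda_n=\lambda_n\widetilde\lambda^{1/k_n}.
\]
Put $Z_j=\log Y_j+\gamma$. The derivatives of the gamma function at $1$ and $2$ give $\E Z_1=0$, $\E[Y_1Z_1]=1$ and $\E Z_1^2=\E[Y_1Z_1^2]=\pi^2/6$. So the $\varphi_i(Y_1)$ are centered. They are also square integrable, which gives \eqref{A2}, and \eqref{A3} holds by continuity. Let a bar denote the average over $j\le n$, and let $\doteq$ denote equality up to $\oP(n^{-1/2})$. For \eqref{A1} it suffices to show that
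\begin{equation}\label{eq:std}
\widetilde k-1\doteq\overline{\varphi_2(Y)},\qquad\widetilde\lambda-1\doteq\overline{\varphi_1(Y)} .
\end{equation}

For the moment estimator, $\widetilde k^{-2}\doteq6\overline{Z^2}/\pi^2$ and $\log\widetilde\lambda=\overline Z+\gamma(1/\widetilde k-1)$. The delta method gives \eqref{eq:std}.

For maximum likelihood, $\widetilde k$ solves $G(k)=1/k$, where $G(k)=\overline{Y^kZ}/\overline{Y^k}-\overline Z$. Here $G(0)=0$, and $G'(k)$ is the variance of the $Z_j$ under weights proportional to $Y_j^k$, which is almost surely positive for $n\ge2$. So there is exactly one root, and $1/\widetilde k$ lies between $1$ and $G(1)$. The delta method gives $G(1)-1\doteq\overline{YZ-Y-Z}$, whence $\widetilde k-1=\OP(n^{-1/2})$. For some $k^*$ between $1$ and $\widetilde k$,
\[
G(1)-1=-(\widetilde k-1)\big(1/\widetilde k+G'(k^*)\big).
\]
The averages $\overline{Y^kZ^i}$, $i=0,1,2$, are Lipschitz in $k\in[1/2,2]$ with constants that are $\OP(1)$. Hence $G'(k^*)\toP\pi^2/6-1$, which proves the first half of \eqref{eq:std}. In the same way, $\E[Y_1\log Y_1]=1-\gamma$ yields $\widetilde\lambda^{\widetilde k}=\overline{Y^{\widetilde k}}\doteq\overline Y+(1-\gamma)(\widetilde k-1)$, and the second half follows. \hfill$\square$

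\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\textit{Step 1: One sample for all rows.}
Since $f_n\to f_0$ pointwise, dominated convergence gives $\varepsilon_n=\int(f_0-f_n)^+\to0$. Let $X_1,X_2,\dots$ be i.i.d.\ with density $f_0$. Independently for each $j$, put $X_{n,j}=X_j$ with probability $\min\{1,f_n(X_j)/f_0(X_j)\}$, and otherwise draw $X_{n,j}$ from the density $(f_n-f_0)^+/\varepsilon_n$. Then the pairs $(X_{n,j},X_j)$, $j\ge1$, are i.i.d., $X_{n,j}$ has density $\min(f_0,f_n)+(f_n-f_0)^+=f_n$, and
\begin{equation}\label{eq:couple}
\PP(X_{n,1}\ne X_1)\le\varepsilon_n\to0 .
\end{equation}
The theorem concerns only the law of each row, so we may work with this array.

\begin{Lemma}\label{lem}
Let $g_0,g_1,\dots$ be measurable maps from $(0,\infty)$ into a separable Hilbert space with $g_n(X)\toP g_0(X)$. Suppose that
\[
\text{\rm(i)}\quad\E\|g_n(X_{n,1})\|^2\to\E\|g_0(X)\|^2<\infty
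\qquad\text{or}\qquad
\text{\rm(ii)}\quad\sup_n\E\|g_n(X_{n,1})\|^4<\infty .
\]
Then $\mu_n=\E\,g_n(X_{n,1})$ tends to $\mu_0=\E\,g_0(X)$, and
\begin{equation}\label{eq:lem}
\frac1{\sqrt n}\sum_{j=1}^n\big(g_n(X_{n,j})-\mu_n\big)=\frac1{\sqrt n}\sum_{j=1}^n\big(g_0(X_j)-\mu_0\big)+\oP(1)=\OP(1).
\end{equation}
In particular, $n^{-1}\sum_{j\le n}g_n(X_{n,j})\toP\mu_0$.
\end{Lemma}

\begin{proof}
By \eqref{eq:couple}, $U_n=g_n(X_{n,1})$ tends to $U=g_0(X_1)$ in probability. So (ii) implies (i) by uniform integrability. Fatou's lemma gives $\liminf\E\|U_n+U\|^2\ge4\E\|U\|^2$, and therefore, by (i),
\[
\E\|U_n-U\|^2=2\E\|U_n\|^2+2\E\|U\|^2-\E\|U_n+U\|^2\to0 .
\]
Hence $\mu_n\to\mu_0$. By \eqref{eq:iso}, the difference of the two normalized sums in \eqref{eq:lem} has second moment at most $\E\|U_n-U\|^2$, and the second of them has second moment at most $\E\|U\|^2$.
\end{proof}

\noindent\textit{Step 2: One bound for all derivatives.}
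Let $K\subset(0,\infty)^2$ be a closed disc centered at $\theta_0$. We may assume that $\theta_n\in K$ for all $n$. The function $s$ and its $\theta$-derivatives up to order two are linear combinations of $1$, $x^k$, $x^k\log x$ and $x^k\log^2x$, with coefficients bounded on $K$. Moreover, $k$ is bounded away from $0$ and $\infty$ on $K$, and both $(1-\e^{-tx})/x$ and $t\e^{-tx}$ lie in $[0,t]$. Hence there are $C,p>0$ such that $M(x)=C(1+x^p)$ satisfies
\begin{equation}\label{eq:env}
|h(x,\theta)(t)|,\ \ |\partial_ih(x,\theta)(t)|,\ \ |\partial_i\partial_lh(x,\theta)(t)|\ \le\ t\,M(x),\qquad x>0,\ t\ge0,\ \theta\in K .
\end{equation}
Since $\E X_{n,1}^{4p}=\lambda_n^{4p}\,\Gamma(1+4p/k_n)$, we have $\sup_n\E M(X_{n,1})^4<\infty$. By \eqref{eq:w}, Lemma~\ref{lem} thus applies, through (ii), to $g_n=h(\cdot,\theta_n)$ and to $g_n=\partial_ih(\cdot,\theta_n)$. By \eqref{A2} and \eqref{A3} it applies, through (i), to $g_n=\psi(\cdot,\theta_n)$. For $h$ and $\psi$ we have $\mu_n=0$, by Theorem~\ref{thm:char} and \eqref{A2}, and hence also $\mu_0=0$.

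\medskip
\noindent\textit{Step 3: One Taylor expansion.}
Put $\Delta_n=(\Delta_{n,1},\Delta_{n,2})=\sqrt n(\widehat\theta_n-\theta_n)$. By \eqref{A1} and the lemma,
\begin{equation}\label{eq:delta}
\Delta_n=\frac1{\sqrt n}\sum_{j=1}^n\psi(X_j,\theta_0)+\oP(1)=\OP(1).
\end{equation}
So $\widehat\theta_n\in K$ with probability tending to one. On this event, Taylor's formula for each fixed $t$ and \eqref{eq:env} give
\begin{gather*}
V_n=\frac1{\sqrt n}\sum_{j=1}^nh(X_{n,j},\theta_n)+\sum_{i=1}^2\Delta_{n,i}\cdot\frac1n\sum_{j=1}^n\partial_ih(X_{n,j},\theta_n)+R_n,\\
\|R_n\|\le\frac{\kappa\,|\Delta_n|^2}{\sqrt n}\cdot\frac1n\sum_{j=1}^nM(X_{n,j}).
\end{gather*}
The last average has bounded expectation, so $R_n=\oP(1)$. By the lemma, the first term of $V_n$ equals $n^{-1/2}\sum_jh(X_j,\theta_0)+\oP(1)$, and the factor of $\Delta_{n,i}$ equals $d_i+\oP(1)$. Inserting \eqref{eq:delta}, we obtain
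\begin{equation}\label{eq:final}
V_n=\frac1{\sqrt n}\sum_{j=1}^n\eta(X_j)+\oP(1).
\end{equation}
The $\eta(X_j)$ are i.i.d.\ copies of $W$, which is centered and square integrable. By Fubini's theorem, its covariance operator is \eqref{eq:cov}. The central limit theorem and Slutsky's lemma give $V_n\toD\mathcal W$, and continuity of the norm gives $T_n\toD\|\mathcal W\|^2$. \hfill$\square$

\subsection{Proof of Remark \ref{rem}}\label{app:rem}

(a) Fix a sequence $\theta_m\to\theta_0$, couple as in Step~1, and put $\xi_{m,j}=\psi(X_{m,j},\theta_m)-\psi(X_j,\theta_0)$. By \eqref{eq:couple}, it suffices to show that $\xi_{m,1}\toP0$. By \eqref{A2}, these vectors are centered and, for large $m$, bounded in mean square. They are therefore tight, and any limit in distribution $\xi$ along a subsequence is centered and square integrable. We have to show that $\xi=0$.

For fixed $n$, the sum $Q_{m,n}=n^{-1/2}\sum_{j\le n}\xi_{m,j}$ converges in distribution, along the subsequence, to the normalized sum of $n$ independent copies of $\xi$. If $m(n)$ tends to infinity within the subsequence fast enough, we thus have
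\[
Q_{m(n),n}\toD N(0,\operatorname{Cov}\xi),\qquad n\,\varepsilon_{m(n)}\to0,\qquad\sqrt n\,(\theta_{m(n)}-\theta_0)\to0 .
\]
By the second property, the samples $(X_{m(n),j})_{j\le n}$ and $(X_j)_{j\le n}$ coincide with probability tending to one, and then so do their estimates. Subtracting \eqref{A1} for the constant sequence from \eqref{A1} for $(\theta_{m(n)})$ gives $Q_{m(n),n}=\sqrt n(\theta_0-\theta_{m(n)})+\oP(1)=\oP(1)$. Hence $\operatorname{Cov}\xi=0$, and $\xi=0$.

(b) Take the maximum likelihood estimator and a sequence with $\theta_n\ne\theta_0$ for all $n\ge1$. Reversing the sign of $\psi(\cdot,\theta_0)$ alone affects neither \eqref{A1} nor \eqref{A2}. The original function is $\psi(\cdot,\theta_0)=\mathcal I^{-1}\ell$, where $\ell$ is the score and $\mathcal I$ is the Fisher information matrix at $\theta_0$. Differentiating $\int h(x,\theta)(t)f(x,\theta)\dd x=0$ in $\theta$ gives $\E[h(X,\theta_0)(t)\,\ell(X)]=-d(t)$, where $d=(d_1,d_2)^\top$. The sign change therefore increases $\E\|\mathcal W\|^2=\E\|W\|^2$ by
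\[
4\int_0^\infty d(t)^\top\mathcal I^{-1}d(t)\,w(t)\dd t,
\]
which is positive because $d_1(t)<0$ for $t>0$. So the modified $\psi$ predicts a law other than the true limit of $T_n$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:cont}}\label{app:cont}

Under $f_0$, the likelihood ratio of the $n$th row has second moment $(1+\E[c(X)^2]/n)^n\le\exp(\E[c(X)^2])$. By the Cauchy--Schwarz inequality, \eqref{A1} with $\theta_n=\theta_0$ therefore remains true under $f_n$. Since $f_n\to f_0$ and $f_n\le2f_0$ for large $n$, the coupling and the three applications of Lemma~\ref{lem} in Appendix~\ref{app:main} remain valid. The only change is that, for $g=h(\cdot,\theta_0)$ and $g=\psi(\cdot,\theta_0)$, we now have $\sqrt n\,\mu_n=\E[c(X)g(X)]$ instead of $0$. Step~3 then gives \eqref{eq:final} with $\E[c(X)\eta(X)]=\zeta$ added to the right-hand side, and the claim follows. \hfill$\square$

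\begin{thebibliography}{99}

\bibitem{BE21}
S.~Betsch and B.~Ebner.
Fixed point characterizations of continuous univariate probability distributions and their applications.
{\em Ann. Inst. Statist. Math.}, 73:31--59, 2021.

\bibitem{BEK26}
D.~Bhati, B.~Ebner, and S.~Khandelwal.
Testing the Pareto law through a Stein-Laplace characterization.
arXiv:2611.22932, 2026.

\bibitem{BF81}
P.~J. Bickel and D.~A. Freedman.
Some asymptotic theory for the bootstrap.
{\em Ann. Statist.}, 9:1196--1217, 1981.

\bibitem{BAV21}
E.~Bothma, J.~S. Allison, and I.~J.~H. Visagie.
New classes of tests for the Weibull distribution using Stein's method in the presence of random right censoring.
arXiv:2105.09019, 2021.

\bibitem{CW98}
X.~Chen and H.~White.
Central limit and functional central limit theorems for Hilbert-valued dependent heterogeneous arrays with applications.
{\em Econometric Theory}, 14:260--284, 1998.

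\bibitem{EFHM}
B.~Ebner, A.~Fischer, N.~Henze, and C.~Mayer.
Weibull or not Weibull?
arXiv:2206.06643, 2022.
Journal version: Goodness-of-fit tests for the Weibull distribution based on the Laplace transform and Stein's method, {\em Ann. Inst. Statist. Math.}, 2023. Theorem numbers and comparisons refer to the arXiv version.

\bibitem{EH26}
B.~Ebner and D.~Hlubinka.
A goodness-of-fit test for the Zeta distribution with unknown parameter.
arXiv:2512.24128, 2026.

\bibitem{H24}
N.~Henze.
{\em Asymptotic Stochastics: An Introduction with a View towards Statistics}.
Springer, 2024.

\bibitem{HN25}
Z.~Huang and Z.~Niu.
Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy.
arXiv:2512.20007, 2025.

\bibitem{K14}
M.~Krit.
Goodness-of-fit tests for the Weibull distribution based on the Laplace transform.
{\em Journal de la Soci\'et\'e Fran\c{c}aise de Statistique}, 2014.

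\bibitem{L92}
T.~Lindvall.
{\em Lectures on the Coupling Method}.
Wiley, 1992.

\bibitem{M72}
C.~L. Mallows.
A note on asymptotic joint normality.
{\em Ann. Math. Statist.}, 43:508--515, 1972.

\bibitem{MM23}
M.~Matsui and S.~Meintanis.
MLE-equivariance, data transformations and invariant tests of fit.
arXiv:2307.03429, 2023.

\bibitem{TBA69}
D.~R. Thoman, L.~J. Bain, and C.~E. Antle.
Inferences on the parameters of the Weibull distribution.
{\em Technometrics}, 11:445--460, 1969.

\bibitem{W51}
W.~Weibull.
A statistical distribution function of wide applicability.
{\em J. Appl. Mech.}, 18:293--297, 1951.

\end{thebibliography}
\end{document}
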